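# Best-Start Complexity of Wide-Neighborhood Interior-Point Algorithms for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A wide neighborhood of the central path offers many starting points with the same duality gap. We ask how many steps an interior-point method needs, on a worst-case monotone linear complementarity problem of size $n$, when it is given the best of them. Let $\varepsilon$ be the required reduction of the gap, $L=\log\varepsilon^{-1}$, and $\tau\le 1/8$ the fixed parameter of the Ai–Zhang neighborhood. Assume that $L$ is sufficiently large and $L\le\sqrt n/\log n$. For the Ai–Zhang directions with optimally chosen step sizes, the answer is
$$\Theta\Big(\sqrt n\,\log\big(1+\varepsilon^{-\tau/(1-\tau)}/\sqrt n\big)\Big).$$
For the corrector of Pirhaji, Mansouri and Zangiabadi, again with optimally chosen step sizes, it is $\Theta(L^2)$, and no method in a broad class of first-order Newton methods does better. Their full predictor-corrector algorithm with exact line searches has best-start complexity $\Theta(\sqrt nL)$ when $L$ also exceeds a constant multiple of $\log n$. Each lower bound holds on a single problem for all admissible starting points.

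**Keywords** Linear complementarity problems · Wide neighborhood · Starting point · Iteration lower bounds

**Mathematics Subject Classification** 90C33 · 90C51

## 1 Introduction

The monotone linear complementarity problem (LCP) contains the optimality conditions of linear and convex quadratic optimization [1]. Interior-point methods (IPMs) reduce its duality gap by a factor $\varepsilon$ in $O(\sqrt nL)$ iterations, where $L=\log\varepsilon^{-1}$ [2, 3]. The recent improvement for sufficient matrices by Ma, Végh and Vladu [4] leaves the factor $\sqrt n$ of the monotone case unchanged.

Ai and Zhang [5] obtained this bound in a wide neighborhood by splitting the Newton right-hand side $\tau\mu e-xs$ into its negative and positive parts. Following Ma and Liu [6], Pirhaji, Mansouri and Zangiabadi [7] use the negative part as a predictor and combine the positive part with the affine scaling direction in a corrector. They obtain the same bound, so the usual analysis does not distinguish the two designs.

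Yet the corrector of [7] has an unusual property. As long as all products $x_is_i$ are at least $\tau\mu$, it does no centering and coincides with the affine scaling step of Monteiro, Adler and Resende [8]. It can therefore remember where in the neighborhood it started. This suggests a question: *how much can each method gain from the choice of its starting point?*

The known lower bounds do not answer it. The bound of order $n^{1/3}$ of Todd and Ye [9] for long-step methods uses particular starting points. The nearly tight bounds of Deza, Nematollahi and Terlaky [10] and of Mut and Terlaky [11] concern methods that stay close to the central path. The arguments of Allamigeon et al. [12, 13] apply to all polygonal curves in a wide neighborhood, but such curves need only $O(L)$ segments (see Sect. 2). In the other direction, Mądry [14] and Lee and Sidford [15] accelerate IPMs by choosing weights, which they update during the run.

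In this paper, we define the *best-start complexity* of a method: an adversary chooses the problem and a gap level, and the method then receives the best starting point at or above that level. For large $L\le\sqrt n/\log n$, we determine it up to constant factors.

| Method | Best-start complexity |
|---|---|
| Ai–Zhang directions, best step sizes | $\Theta\big(\sqrt n\log(1+\varepsilon^{-\tau/(1-\tau)}/\sqrt n)\big)$ |
| Corrector of [7], best step sizes | $\Theta(L^2)$ |
| All equalizing Newton steps (Sect. 3) | $\Theta(L^2)$ |
| Algorithm of [7], if also $L\ge C\log n$ | $\Theta(\sqrt nL)$ |

In high dimension, the first line becomes $\Theta(\varepsilon^{-\tau/(1-\tau)})$. Thus replacing the negative part by the affine scaling direction changes the dependence on $L$ from exponential to quadratic. To our knowledge, these are the first lower bounds of order $\sqrt nL$ that hold from every starting point of a wide neighborhood.

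The good starting points are constructed backward from a point of small gap. They show that the lower bounds are sharp, but they do not give a faster way to solve an LCP from scratch.

Section 2 collects the basic facts, and Sect. 3 defines the methods. Section 4 proves the upper bounds by inverting a Newton step. Section 5 proves the lower bounds and the main theorem. Section 6 contains some concluding remarks.

Products, quotients and square roots of vectors are componentwise, $e$ is the all-one vector, $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. For $z=(x,s)$ we write $w=xs$ and $\mu=\mu(z)=x^Ts/n$. A prime, or an iteration index, marks the same quantities at another point.

## 2 The Preliminary

Let $u^TMu\ge0$ for all $u\in\mathbb R^n$. The monotone LCP asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$. We always assume that
$$\mathcal F^0:=\{(x,s)>0:\ s=Mx+q\}$$
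is nonempty.

**Lemma 2.1** ([3]) *The LCP has a solution, and the map $(x,s)\mapsto xs$ is a homeomorphism from $\mathcal F^0$ onto $\mathbb R^n_{++}$.*

We denote the inverse map by $v\mapsto z(v)$. The points $z(\mu e)$ form the central path. The classical wide neighborhood and the Ai–Zhang neighborhood are
$$\mathcal W(\gamma):=\{z\in\mathcal F^0: w\ge\gamma\mu e\},\qquad \mathcal N(\tau,\beta):=\{z\in\mathcal F^0:\|(\tau\mu e-w)^+\|\le\beta\tau\mu\}.$$
Throughout, we fix
$$0<\tau\le\tfrac18,\qquad 0<\beta\le\tfrac16,\qquad 0<\gamma\le\tfrac\tau2,\qquad \kappa:=\frac{\tau}{1-\tau}.$$
All implied constants depend only on $\tau,\beta,\gamma$. We have
$$\mathcal W(\tau)\subset\mathcal N(\tau,\beta)\subset\mathcal N(\tau,2\beta)\subset\mathcal W(\gamma).$$

Each $\sqrt{x_is_i}$ is concave and $\mu$ is convex on $\mathcal F^0$. Hence the chord from $z(\mu e)$ to $z(\mu e/2)$ lies in $\mathcal W(1/2)$. A lower bound that grows faster than $L$ must therefore use the search directions, and not only the shape of the neighborhood.

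The Newton step from $z\in\mathcal F^0$ with right-hand side $r$ leads to $z'=z+\Delta z$, where $\Delta z=(\Delta x,\Delta s)$ is the unique solution of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=r. \tag{2.1}$$
Monotonicity and the inequality $4uv\le(u+v)^2$ give
$$w'=w+r+\Delta x\Delta s,\qquad \Delta x^T\Delta s\ge0,\qquad \Delta x_i\Delta s_i\le \frac{r_i^2}{4w_i}. \tag{2.2}$$
In terms of the *multiplier* $h:=e+r/w$,
$$\frac{x'}{x}+\frac{s'}{s}=e+h,\qquad w_i'\le w_i\Big(\frac{1+h_i}{2}\Big)^2. \tag{2.3}$$

## 3 The Wide-Neighborhood Methods

Let $\Delta z^-$, $\Delta z^+$ and $\Delta z^a$ solve (2.1) with right-hand sides $(\tau\mu e-w)^-$, $(\tau\mu e-w)^+$ and $-w$, respectively. We consider three classes of steps.

- The class $\mathcal A$ of **Ai–Zhang steps** consists of $z'=z+a\Delta z^-+b\Delta z^+$ with $a,b\in[0,1]$. The choice $a=b$ gives the classical direction with centering parameter $\tau$.
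- The class $\mathcal C$ of **corrector steps** consists of $z'=z+\Delta z^++\alpha\Delta z^a$ with $\alpha\in[0,1]$.
- The class $\mathcal E$ of **equalizing steps** consists of all Newton steps whose multiplier satisfies
$$0\le h\le e/\gamma,\qquad h_i\le h_j\ \text{ whenever }\ w_i\ge w_j. \tag{3.1}$$

In $\mathcal W(\gamma)$, the class $\mathcal E$ contains $\mathcal A$ and $\mathcal C$. It also contains the steps with $r=\alpha(\sigma\mu e-w)$ for all $\alpha,\sigma\in[0,1]$. Subject to (3.1), the multiplier may depend arbitrarily on the problem and on the iteration.

The algorithm of [7] alternates between $\mathcal A$ and $\mathcal C$.

**Algorithm 1** (one iteration, from $z\in\mathcal N(\tau,\beta)$)

- **Predictor:** Among the points $z+a\Delta z^-$, $0<a\le1$, that lie in $\mathcal N(\tau,2\beta)$, move to one of least gap.
- **Corrector:** Recompute the directions. Among the points $z+\Delta z^++\alpha\Delta z^a$, $0<\alpha\le1$, that lie in $\mathcal N(\tau,\beta)$, move to one of least gap.

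We recall the two worst-case guarantees.

**Lemma 3.1** *Let $z\in\mathcal N(\tau,\beta)$.*

(i) ([5]) *The Ai–Zhang step with $a=\sqrt{\beta\tau/n}$ and $b=1$ gives $z'\in\mathcal N(\tau,\beta)$ and $\mu'\le(1-a/2)\mu$.*

(ii) ([7, proof of Lemma 4.10]) *An iteration of Algorithm 1 multiplies $\mu$ by at most $1-\beta\tau/(4\sqrt n)$.*

*Proof* We check the constants in (i). We have
$$\sum_i r_i^2/w_i\le a^2n\mu+\frac{\beta^2\tau\mu}{1-\beta}\le1.2\beta\tau\mu.$$
By (2.2), $\|(\Delta x\Delta s)^-\|_1\le\|(\Delta x\Delta s)^+\|_1\le0.3\beta\tau\mu$. Therefore
$$\tfrac12\mu\le(1-a)\mu\le\mu'\le\big(1-\tfrac78a+1.3\beta\tau/\sqrt n\big)\mu\le(1-a/2)\mu .$$
Since $w+r\ge\tau\mu e$, we obtain $\|(\tau\mu'e-w')^+\|\le0.3\beta\tau\mu\le\beta\tau\mu'$. In particular $w'>0$, and (2.3) gives $z'>0$. ∎

**Definition 3.2** Let $\mu_0>0$ and $\varepsilon=e^{-L}<1$. A *run* of a class $\mathcal S$ is a sequence $z^0,\dots,z^N$, generated by steps of $\mathcal S$, with
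$$\mu(z^0)\ge\mu_0,\qquad\mu(z^N)\le\varepsilon\mu_0 .$$
The *best-start complexity* $B_{\mathcal S}(n,\varepsilon)$ is the supremum, over all monotone LCPs of size $n$ and all $\mu_0$, of the least length $N$ of a run whose points lie in $\mathcal N(\tau,\beta)$. We define $B_{PC}(n,\varepsilon)$ in the same way for the iterations of Algorithm 1, minimizing over $z^0\in\mathcal N(\tau,\beta)$ with $\mu(z^0)\ge\mu_0$.

**Remark 3.3** Some restriction on the right-hand sides is necessary. Let $z^*$ be a solution, $\hat z=z(4\mu_0e)$, $z=(z^*+\hat z)/2$ and $\Delta z=z^*-z$. Comparing the products at $z\pm\Delta z$ gives
$$s\Delta x+x\Delta s=-2\mu_0e,\qquad w+\Delta x\Delta s=2\mu_0e.$$
Since $w\ge\mu_0e$, we have $\mu_0\le\mu\le2\mu_0$ and $z\in\mathcal W(1/2)$. At this point $\Delta z^a-\Delta z^-$ has right-hand side $-\tau\mu e$. Thus, if the predictor direction may be used with a negative coefficient, one step from the best start solves the problem.

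## 4 Convergence Analysis from a Good Start

We construct runs from their last point. The *deficit* of $z$ is $D(z):=1-\min_iw_i/\mu$. The following lemma inverts one Newton step and controls the deficit.

**Lemma 4.1** *Let $\sigma\in[0,\tau]$, $0<a\le\frac12$ and $z'\in\mathcal W(\frac12)$. There is $z\in\mathcal W(\tau)$ from which the Newton step with $r=a(\sigma\mu e-w)$ leads to $z'$. Moreover,*
$$D(z)\le e^{\sigma a+a^2/4}D(z')+\tfrac12a^2,\qquad \mu'\le e^{-(1-\sigma)a+a^2/4}\mu. \tag{4.1}$$

*Proof* Put $\rho:=1-a+a\sigma\ge\frac12$ and $\bar t:=a\sigma\mu'/\rho\le\mu'/8$. For $t\in[0,\bar t]$, the vector $w'-(2-a)te$ is positive. Define
$$\hat z:=z\Big(\frac{w'-(2-a)te}{(1-a)^2}\Big),\qquad z:=\frac{z'+(1-a)\hat z}{2-a}. \tag{4.2}$$
The point $z$ lies in $\mathcal F^0$ and depends continuously on $t$ by Lemma 2.1. By construction,
$$\big((2-a)x-x'\big)\big((2-a)s-s'\big)=w'-(2-a)te .$$
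Expanding gives $xs'+x's=(2-a)w+te$. Hence $z'-z$ solves (2.1) with $r=te-aw$, and (2.2) gives
$$\mu'\ge(1-a)\mu+t. \tag{4.3}$$

The function $t-a\sigma\mu$ is nonpositive at $t=0$. At $t=\bar t$, (4.3) gives $\mu\le\mu'/\rho$, so the function is nonnegative there. We choose $t$ with $t=a\sigma\mu$. Then $r$ has the required form and $\mu'\ge\rho\mu$.

By (4.2) and the Cauchy–Schwarz inequality,
$$(2-a)\sqrt w\ge\sqrt{w'}+\sqrt{w'-(2-a)te}\ge2\sqrt{w'-2te}.$$
Therefore $w_i\ge w_i'-2t\ge\mu/4-\mu/8\ge\tau\mu$, that is, $z\in\mathcal W(\tau)$.

It follows that $|r_i|\le aw_i$, and (2.2) yields
$$w_i'\le(1-a)w_i+a\sigma\mu+\tfrac14a^2w_i .$$
Averaging gives $\mu'\le(\rho+a^2/4)\mu$, which implies the second inequality in (4.1). For an index of least $w_i$ we obtain
$$(1-D(z'))\rho\mu\le w_i'\le\big(\rho-(1-a)D(z)+\tfrac14a^2\big)\mu .$$
Thus $(1-a)D(z)\le\rho D(z')+a^2/4$. Since $\rho/(1-a)\le1+\sigma a+a^2/4$, the first inequality in (4.1) follows. ∎

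In $\mathcal W(\tau)$ we have $\Delta z^+=0$. The step of Lemma 4.1 therefore belongs to $\mathcal A$ when $\sigma=\tau$, and to $\mathcal C$ when $\sigma=0$.

**Lemma 4.2** *Let $\sigma\in\{0,\tau\}$, $L\ge0$, $J:=\lceil(L+1)/(1-\sigma)\rceil$ and $G:=\sum_{j=1}^Je^{\sigma j/2}$. For every $\mu_0>0$, at most $5G^2$ steps of the form in Lemma 4.1 lead, within $\mathcal W(\tau)$, from some point with $\mu\ge\mu_0$ to $z(e^{-L}\mu_0e)$.*

*Proof* Arrange the step sizes $a_0,\dots,a_{N-1}$ in $J$ consecutive blocks. Block $j$ has $N_j:=\lceil4Ge^{\sigma j/2}\rceil$ steps of size $1/N_j$. Then $N\le4G^2+J\le5G^2$. With $A_k:=\sum_{l<k}a_l$, we have $A_N=J$ and
$$\sum_ka_k^2\le\sum_ka_k^2e^{\sigma A_k}\le\sum_{j=1}^J\frac{e^{\sigma j}}{N_j}\le\frac14 .$$

Start at $z^N=z(e^{-L}\mu_0e)$, whose deficit is zero, and apply Lemma 4.1 for $k=N-1,\dots,0$. By induction,
$$D(z^k)\le\frac12\sum_{j\ge k}a_j^2\exp\Big(\sum_{k\le l<j}\big(\sigma a_l+\tfrac14a_l^2\big)\Big)\le\frac{e^{1/16}}8<\frac12,$$
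so the construction can always continue. Finally, (4.1) gives
$$\mu(z^N)\le e^{-(1-\sigma)J+1/16}\mu(z^0)\le e^{-L}\mu(z^0).$$
Hence $\mu(z^0)\ge\mu_0$. ∎

### 4.1 Complexity Analysis

Put
$$Q(n,\varepsilon):=\sqrt n\,\log\big(1+\varepsilon^{-\kappa}/\sqrt n\big),\qquad \ell_*:=\max\Big\{1,\ L-\frac{\log n}{2\kappa}\Big\}.$$
We have
$$e^{\kappa(L-\ell_*)}\le\sqrt n,\qquad Q(n,\varepsilon)=\Theta\big(\ell_*e^{\kappa(L-\ell_*)}\big). \tag{4.4}$$
Indeed, let $Z=\varepsilon^{-\kappa}/\sqrt n$. Then $\ell_*e^{\kappa(L-\ell_*)}$ equals $e^{-\kappa}\sqrt nZ$ if $Z\le e^\kappa$, and $\kappa^{-1}\sqrt n\log Z$ otherwise.

**Theorem 4.3** *For all $n$ and $L\ge1$,*
$$B_{\mathcal A}(n,\varepsilon)=O(Q(n,\varepsilon)),\qquad B_{\mathcal E}(n,\varepsilon)\le B_{\mathcal C}(n,\varepsilon)=O(L^2),\qquad B_{PC}(n,\varepsilon)=O(\sqrt nL).$$

*Proof* In Lemma 4.2, $G^2=O(L^2)$ for $\sigma=0$ and $G^2=O(e^{\kappa L})$ for $\sigma=\tau$. This proves the second bound, and the first when $\ell_*=1$.

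If $\ell_*>1$, apply Lemma 4.2 with $\sigma=\tau$ and with $L-\ell_*$ in place of $L$. This takes $O(\sqrt n)$ steps. Then continue with $O(\sqrt n\,\ell_*)$ steps from Lemma 3.1(i), and use (4.4).

The last bound follows from Lemma 3.1(ii), starting at $z(\mu_0e)$. ∎

## 5 Lower Bounds from Every Start

We construct an LCP in which one variable must pass $K$ thresholds. A step can jump over a threshold only if one of two associated products is far above the average. Equalizing steps cannot create such products, and Ai–Zhang steps wear down those present at the start. The use of a large block of identical coordinates to drive a smaller system is inspired by the redundant constraints of [10].

Let $K\ge1$ with $m:=n-2K-1\ge n/2$, and let $0<\delta\le\frac12$. Put
$$t_j:=(1-\delta)^j,\qquad d_j:=\delta t_j,\qquad c_j:=\gamma d_j/16 .$$
The variables are $x=(\xi,y,p,\lambda)\in\mathbb R^m\times\mathbb R\times\mathbb R^K\times\mathbb R^K$. With $\eta:=m^{-1/2}\sum_i\xi_i$ and $\Lambda:=\sum_j\lambda_j$, the following table defines $s=Mx+q$.

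| Variable | Complementary slack |
|---|---|
| $\xi_i$ | $\xi_i$ |
| $y$ | $s_y:=y+\Lambda-\eta$ |
| $p_j$ | $c_j-\lambda_j$ |
| $\lambda_j$ | $\zeta_j:=p_j-y+t_j$ |

The problem is monotone, because $\eta^2\le\|\xi\|^2$ gives
$$x^TMx=\|\xi\|^2-\eta y+y^2\ge\tfrac34y^2 . \tag{5.1}$$
Taking $\xi=e$, $\lambda_j=c_j/2$ and $p_j>y>\sqrt m$ shows that $\mathcal F^0\neq\emptyset$. We measure all products against $\nu:=\min_i\xi_i^2$.

**Lemma 5.1** *Every $z\in\mathcal W(\gamma)$ satisfies*
$$\gamma\mu\le\nu\le\frac nm\mu\le2\mu,\qquad \frac\gamma8n\mu\le y^2\le\frac43n\mu .$$

*Proof* The bounds on $\nu$ follow from $w\ge\gamma\mu e$ and $m\nu\le n\mu$. The identity
$$n\mu=x^TMx+\sum_jc_jp_j+\sum_jt_j\lambda_j$$
and (5.1) give the upper bound on $y$, as well as $\sum_jt_j\lambda_j\le n\mu$. Since $\sum_{l\ge j}\lambda_l\le\sum_{l\ge j}c_l\le\gamma t_j/16$,
$$\Lambda^2\le2\sum_j\lambda_j\sum_{l\ge j}\lambda_l\le\frac\gamma8n\mu .$$
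Also $\eta\ge\sqrt{m\gamma\mu}\ge2\sqrt{\gamma n\mu/8}$. As $y>\eta-\Lambda$, the lower bound on $y$ follows. ∎

Let $R:=2/\gamma$. We define the *surplus* of the $i$th product, and its mean square, by
$$f_i:=\big(\sqrt{w_i/\nu}-R\big)^+,\qquad\Phi:=\|f\|^2/n .$$
On $\mathcal W(\gamma)$ we have $\Phi\le\mu/\nu\le1/\gamma$. We also put
$$\bar\tau:=\tau m/n\in[\tau/2,\tau],\qquad\bar\kappa:=\bar\tau/(1-\bar\tau).$$

**Lemma 5.2** *Let an equalizing step lead from $z\in\mathcal W(\gamma)$ to $z'\in\mathcal W(\gamma)$.*

(i) *We have $\nu'\ge\nu/4$ and $f'\le f$.*

(ii) *If the step is an Ai–Zhang step and $\chi:=1-a/2$, then*
$$\Phi'\le\chi^{2\bar\tau}\Phi\qquad\text{and}\qquad\Phi'\le(\nu'/\nu)^{\bar\kappa}\,\Phi .$$

*Proof* (i) In the $\xi$-block, (2.3) gives $\xi_l'=\xi_l(1+h_l)/2$. Hence $\nu'\ge\nu/4$. Choose $l$ with $\nu'=(\xi_l')^2$. For every $i$, (2.3) gives
$$\sqrt{\frac{w_i'}{\nu'}}\le\sqrt{\frac{w_i}{w_l}}\;\frac{1+h_i}{1+h_l}.$$
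If $w_i\ge w_l$, then $h_i\le h_l$ and the right side is at most $\sqrt{w_i/\nu}$. Otherwise it is at most $1+1/\gamma\le R$. In both cases $f_i'\le f_i$.

(ii) We have $h_l\ge1-a+a\min\{1,\tau\mu/w_l\}$ and $\tau\mu\ge\bar\tau\nu$. For every $l$ in the $\xi$-block, it follows that
$$\xi_l'\ge\chi\xi_l+(1-\chi)\bar\tau\nu/\xi_l .$$
Since $\chi\ge\frac12$, the right side increases with $\xi_l$ on $[\sqrt\nu,\infty)$. Together with the weighted arithmetic-geometric mean inequality, this gives
$$\sqrt{\nu'}\ge\big(\chi+(1-\chi)\bar\tau\big)\sqrt\nu\ge\chi^{1-\bar\tau}\sqrt\nu . \tag{5.2}$$

Suppose first that $w_i\ge\tau\mu$. Then $h_i=1-a+a\tau\mu/w_i$, and
$$\tau\mu/\sqrt{w_i}\le\sqrt{\tau\mu}\le\sqrt{\tau/\gamma}\,\sqrt\nu\le R\bar\tau\sqrt\nu .$$
By (2.3), $\sqrt{w_i'}\le\chi\sqrt{w_i}+(1-\chi)R\bar\tau\sqrt\nu$. The first inequality in (5.2) now yields
$$\sqrt{w_i'}-R\sqrt{\nu'}\le\chi\big(\sqrt{w_i}-R\sqrt\nu\big).$$

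Suppose next that $w_i<\tau\mu$. Then $1\le h_i\le\tau\mu/w_i$, so
$$\sqrt{w_i'}\le\tau\mu/\sqrt{w_i}\le(\tau/\gamma)\sqrt\nu\le R\sqrt{\nu'},$$
and $f_i'=0$.

In both cases $f_i'\sqrt{\nu'}\le\chi f_i\sqrt\nu$. Therefore $\Phi'\le\chi^2(\nu/\nu')\Phi$. By (5.2), $\nu'/\nu\ge\chi^{2(1-\bar\tau)}$. Using this to eliminate either $\nu'/\nu$ or $\chi$ gives the two claims. ∎

The intervals $I_j:=(t_j-d_j/2,\ t_j+d_j/2)$, $1\le j\le K$, are disjoint and contained in $(t_{K+1},1)$. We say that a step *jumps* $I_j$ if $y\ge t_j+d_j/2$ and $y'\le t_j-d_j/2$.

**Lemma 5.3** *If an equalizing step between points of $\mathcal W(\gamma)$ jumps $I_j$, then, before the step, one of the products $p_j(c_j-\lambda_j)$ and $\lambda_j\zeta_j$ is at least $2^{-13}\gamma^3\delta^2n\nu$.*

*Proof* Before the step, $p_j=\zeta_j+y-t_j>d_j/2$. After it, $\zeta_j'=p_j'-y'+t_j>d_j/2$. By (2.3) and positivity, no variable or slack grows by a factor greater than $R$. Thus $\zeta_j>d_j/(2R)$, and
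$$p_j(c_j-\lambda_j)+\lambda_j\zeta_j>\frac{c_jd_j}{2R}=\frac{\gamma^2\delta^2t_j^2}{64}.$$
On the other hand, Lemmas 5.1 and 5.2(i) give, for every equalizing step in $\mathcal W(\gamma)$,
$$\nu\le4\nu'\le8\mu'\le\frac{64\,(y')^2}{\gamma n}. \tag{5.3}$$
Since $y'<t_j$, we have $t_j^2\ge\gamma n\nu/64$, and the result follows. ∎

We now choose the parameters. Let $\theta:=2^{-22}\gamma^3$ and $L\le\sqrt n$. We call a real number $\ell$ and an integer $K$ *admissible* if
$$1\le\ell\le L-\log(11/\gamma),\qquad \ell\le K\le\theta\ell\sqrt n. \tag{5.4}$$
For such a pair we take
$$\delta:=\frac{\ell}{8K},\qquad\mu_0:=\frac{3e^{L-\ell}}{4n}. \tag{5.5}$$
Then $\delta\le\frac18$ and $4K+2\le6\theta n\le n$, as the construction requires.

Consider an equalizing run in $\mathcal W(\gamma)$. By Lemma 5.1, it satisfies $y^0\ge1$ and
$$(y^N)^2\le e^{-\ell}=e^{-8\delta K}\le t_{K+1}^2,$$
where we used $1-\delta\ge e^{-2\delta}$. Let $k_0$ be the least index with $y^{k_0+1}<1$.

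**Lemma 5.4** *If $K\Phi(z^{k_0})\le\theta\ell^2$, then $N\ge K/2$.*

*Proof* Each $I_j$ either contains some $y^k$ with $0<k<N$, or is jumped by a step from some $z^k$ with $k\ge k_0$.

Let $H:=2^{-13}\gamma^3\delta^2n$. By (5.4) and (5.5), $\delta^2n\ge1/(64\theta^2)$, so $H\ge4R^2$. If the step from $z^k$ jumps $I_j$, Lemma 5.3 gives $f_i(z^k)^2\ge H/4$ for one of the two indices $i$ associated with $j$. By Lemma 5.2(i), the same inequality holds at $z^{k_0}$.

Different intervals have different associated indices. The number of jumped intervals is therefore at most
$$\frac{4n\Phi(z^{k_0})}{H}=\frac{2^{21}K^2\Phi(z^{k_0})}{\gamma^3\ell^2}\le\frac K2 .$$
The remaining intervals are disjoint, and each contains some $y^k$ with $0<k<N$. ∎

For Algorithm 1 we need one more fact: while the gap is large, its predictor takes long steps.

**Lemma 5.5** *On the above problem, let $z\in\mathcal N(\tau,\beta)$ and $\mu\ge6n/\gamma^2$. Then $y\ge1$, and the predictor of Algorithm 1 has step size $a\ge1/48$.*

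*Proof* Write $\Delta z=\Delta z^-$, $u=\Delta x/x$, $v=\Delta s/s$ and $g=u+v\in[-1,0]^n$. Monotonicity gives
$$\sum_iw_i(u_i^2+v_i^2)\le\sum_iw_ig_i^2\le n\mu,$$
so $|u_i|\le\sqrt{n/\gamma}$. Lemma 5.1 and the assumption on $\mu$ give
$$1\le\sqrt{n/\gamma}\le y\le\gamma\mu/2 .$$

We first bound $u$ and $v$ by absolute constants. In the $\xi$-block, $u_i=v_i=g_i/2$. Since $\Lambda<1$ and $\eta<y+\Lambda\le2y$, we have $|\Delta\eta|\le y$ and $|\Delta\Lambda|\le y$. The Newton equation for $y$ gives
$$\frac{|\Delta y|}{y}=\frac{|g_ys_y+\Delta\eta-\Delta\Lambda|}{y+s_y}\le2 .$$

Now fix $j$ and omit it from the notation. Since $\lambda<1$, we have $\zeta\ge\gamma\mu\ge2y$. Hence $|\Delta y|\le\zeta\le p\le2\zeta$. Eliminating $\Delta\lambda$ from the Newton equations for $p$ and $\lambda$ gives
$$\Big(\frac{c-\lambda}{p}+\frac\lambda\zeta\Big)\Delta p=(c-\lambda)g_p+\lambda g_\lambda+\lambda\frac{\Delta y}{\zeta}.$$
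The coefficient on the left is at least $c/p$, and the right side is at most $2c$ in absolute value. Thus $|\Delta p|\le2p$ and $|\Delta\zeta|\le5\zeta$. Consequently, for every $i$, one of $|u_i|,|v_i|$ is at most $5$ and the other is at most $6$.

Let $w(a)$ and $\mu(a)$ refer to $z+a\Delta z$. We have $e^T(\tau\mu e-w)^-\le-\frac78n\mu$ and $0\le\Delta x^T\Delta s\le n\mu/4$. So $\mu(a)$ is strictly decreasing on $[0,1]$, and $\mu(a)\le(1-\frac58a)\mu$.

For $a=1/48$, the new point is positive and $30a^2=\frac58a$. Therefore
$$w_i(a)\ge w_i+a(\tau\mu-w_i)^--30a^2w_i\ge\big(1-\tfrac58a\big)\min\{w_i,\tau\mu\}.$$
It follows that $w_i(a)/\mu(a)\ge\min\{w_i/\mu,\tau\}$, so this point belongs to $\mathcal N(\tau,\beta)$. As $\mu(a)$ is strictly decreasing, the step of least gap is at least $1/48$. ∎

### 5.1 Complexity Analysis

We can now prove the main result.

**Theorem 5.6** *There are constants $L_0$ and $C$, depending only on $\tau,\beta,\gamma$, such that the following hold whenever $n\ge3$ and $L_0\le L\le\sqrt n/\log n$.*

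(i) $B_{\mathcal A}(n,\varepsilon)=\Theta\big(\sqrt n\log(1+\varepsilon^{-\tau/(1-\tau)}/\sqrt n)\big)$.

(ii) $B_{\mathcal C}(n,\varepsilon)=\Theta(L^2)$ *and* $B_{\mathcal E}(n,\varepsilon)=\Theta(L^2)$.

(iii) *If also $L\ge C\log n$, then* $B_{PC}(n,\varepsilon)=\Theta(\sqrt nL)$.

*The lower bounds in (i) and (ii) remain valid if the starting point and all iterates may lie anywhere in $\mathcal W(\gamma)$.*

*Proof* The upper bounds are Theorem 4.3. For the lower bounds we use the above problem with the parameters (5.5). Note that $n\ge L^2$, so $n$ is large when $L_0$ is large.

(i) Put
$$\theta_1:=2^{-8}\gamma^3\theta,\qquad\ell:=\ell_*,\qquad K:=\lfloor\theta_1\ell e^{\kappa(L-\ell)}\rfloor.$$
The number $L-\ell=\min\{L-1,(\log n)/(2\kappa)\}$ is large when $L_0$ is large. Together with (4.4), this shows that the pair is admissible.

Consider a run of $\mathcal A$ in $\mathcal W(\gamma)$. We have $\nu^0\ge\gamma\mu_0$, and (5.3) gives $\nu^{k_0}\le64/(\gamma n)$. Hence $\nu^{k_0}/\nu^0\le86\gamma^{-2}e^{-(L-\ell)}$. Applying Lemma 5.2(ii) to the first $k_0$ steps gives
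$$\Phi(z^{k_0})\le\gamma^{-1}(\nu^{k_0}/\nu^0)^{\bar\kappa}\le86\gamma^{-3}e^{-\bar\kappa(L-\ell)} .$$
Furthermore,
$$\kappa-\bar\kappa=\frac{\tau(2K+1)}{n(1-\tau)(1-\bar\tau)}\le\frac Kn\le\frac{\theta_1L}{\sqrt n}\le\frac{\theta_1}{\log n}.$$
Thus $(\kappa-\bar\kappa)(L-\ell)\le\theta_1/(2\kappa)\le1$, and
$$\Phi(z^{k_0})\le2^8\gamma^{-3}e^{-\kappa(L-\ell)}.$$
It follows that $K\Phi(z^{k_0})\le\theta\ell\le\theta\ell^2$. By Lemma 5.4 and (4.4), $N\ge K/2=\Omega(Q(n,\varepsilon))$.

(ii) Put $\ell:=L/2$ and $K:=\lfloor\gamma\theta\ell^2\rfloor$. This pair is admissible for large $L_0$. Since $\Phi\le1/\gamma$, Lemma 5.4 applies to every equalizing run in $\mathcal W(\gamma)$. It gives $N\ge K/2=\Omega(L^2)$.

(iii) Put $\ell:=L/2$ and $K:=\lfloor\theta\ell\sqrt n\rfloor$, which is again an admissible pair. The predictor and corrector steps of Algorithm 1 form an equalizing run in $\mathcal W(\gamma)$. Let
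$$k_1:=\big\lceil96\tau^{-1}\log(\sqrt n/\gamma)\big\rceil=O(\log n).$$
By Lemmas 5.1 and 5.2(i), all points in the first $k_1$ iterations satisfy
$$\mu\ge\tfrac12\,16^{-k_1}\gamma\mu_0=\frac{3\gamma\,16^{-k_1}e^{L/2}}{8n}\ge\frac{6n}{\gamma^2},$$
provided that $C$ is large enough.

By Lemma 5.5, $k_0\ge2k_1$, and the first $k_1$ predictors have $a\ge1/48$. By Lemma 5.2, each of them multiplies $\Phi$ by at most $(95/96)^{\tau}\le e^{-\tau/96}$, and no step increases $\Phi$. Hence $\Phi(z^{k_0})\le1/\sqrt n$ and $K\Phi(z^{k_0})\le\theta\ell^2$. Lemma 5.4 gives at least $K/2$ steps, that is, at least $K/4=\Omega(\sqrt nL)$ iterations. ∎

**Corollary 5.7** *As $\varepsilon\to0$,*
$$\sup_nB_{\mathcal A}(n,\varepsilon)=\Theta\big(\varepsilon^{-\tau/(1-\tau)}\big),\qquad\sup_nB_{\mathcal C}(n,\varepsilon)=\Theta\big(\log^2\varepsilon^{-1}\big).$$

*Proof* We have $Q(n,\varepsilon)\le\varepsilon^{-\kappa}$, and $Q(n,\varepsilon)\to\varepsilon^{-\kappa}$ as $n\to\infty$. Apply Theorems 4.3 and 5.6. ∎

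## 6 Concluding Remarks

The Ai–Zhang method and the algorithm of [7] share the bound $O(\sqrt nL)$. In the range $C\log n\le L\le\sqrt n/\log n$, with $C$ sufficiently large, we have shown that no initialization rule can improve this bound for either of them. The reason is that the negative-part direction erases the information held in the starting products. On our problems, Ai–Zhang steps make the mean square surplus decay essentially like $\mu^{\tau/(1-\tau)}$, and the backward construction shows that this exponent is exact. The corrector of [7], used alone with short steps, retains that information and attains the order $L^2$, which is optimal among equalizing methods.

Three questions remain open. We have not determined the best-start complexities for $L>\sqrt n/\log n$, nor that of Algorithm 1 for $L<C\log n$. Our lower bounds use a strictly convex quadratic block, and we do not know whether they hold for linear optimization. Finally, it would be useful to know whether good starting points can be found cheaply when a closely related problem has already been solved.

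## References

[1] Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. SIAM, Philadelphia (2009)

[2] Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)

[3] Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer (1991)

[4] Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)

[5] Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)

[6] Ma, X., Liu, H.: A superlinearly convergent wide-neighborhood predictor-corrector interior-point algorithm for linear programming. J. Appl. Math. Comput. (2016). doi:10.1007/s12190-016-1055-2

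[7] Pirhaji, M., Mansouri, H., Zangiabadi, M.: A wide-neighborhood predictor-corrector interior-point algorithm for linear complementarity problems. J. Oper. Res. Soc. China (published online 2017)

[8] Monteiro, R.D.C., Adler, I., Resende, M.G.C.: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. **15**, 191–214 (1990)

[9] Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)

[10] Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)

[11] Mut, M., Terlaky, T.: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online (2014)

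[12] Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)

[13] Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than Simplex. arXiv:2206.08810 (2022)

[14] Mądry, A.: Navigating central path with electrical flows: from flows to matchings, and back. In: Proc. 54th IEEE FOCS, pp. 253–262 (2013)

[15] Lee, Y.T., Sidford, A.: Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033 (2019)
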